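\documentclass[final]{siamltex}
\usepackage{amssymb,amsmath}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\newtheorem{Rem}{Remark}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eye}{\mathrm{I}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Dg}{\operatorname{diag}}

\title{The inertia of saddle-point matrices from block-diagonal preconditioners: Krylov methods and matching lower bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Newton-type methods for nonconvex constrained optimization tell minimizers from other critical points by the inertia of a saddle-point matrix. A factorization provides the inertia, but a Krylov solver does not. We prove that it can be obtained from any symmetric positive definite block-diagonal preconditioner, with no assumption on the Hessian block. If the preconditioned matrix has condition number $\kappa$, a conjugate gradient iteration with a random right-hand side decides whether the inertia is correct, at essentially the worst-case cost of one {\scshape minres} solve. The number $\nu$ of excess negative eigenvalues can be found exactly with $(1+\nu)\kappa$ matrix--vector products, up to a logarithmic factor. Outlying eigenvalues near zero enter only through their number and a logarithm. We prove lower bounds for all randomized algorithms, which match the first cost up to a constant and the second up to the logarithm. The block structure cannot be dropped: without it, a number of products linear in the dimension may be needed, even if $\kappa=1$ and exact solves are available. We apply the results to the double saddle-point systems of the inexact sequential homotopy method.
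\end{abstract}

\section{Introduction}\label{sec:intro}

We study how to determine the inertia of a large symmetric matrix
\begin{equation}\label{eq:A}
\cA=\begin{pmatrix}H&G^T\\G&-C\end{pmatrix},\qquad H\in\mathbb{R}^{n\times n},\quad 0\preceq C\in\mathbb{R}^{m\times m},\quad N=n+m,
\end{equation}
when we can only multiply by $\cA$ and apply the inverse of a symmetric positive definite preconditioner
\begin{equation}\label{eq:P}
\cP=\Dg(P_X,P_Y).
\end{equation}
Each such multiplication or application counts as one \emph{operation}, and arithmetic is exact. In optimization, $H$ is a possibly indefinite Hessian of a Lagrangian, $G$ is a constraint Jacobian, and $C$ is a possibly zero regularization. The inertia is called \emph{correct} if $\cA$ has $n$ positive eigenvalues, which expresses the second-order sufficient condition. Interior-point and stabilized SQP methods read the inertia from a factorization and regularize until it is correct~\cite{WaBi06,GKR17}.

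Pearson and Potschka~\cite{PePo21} replaced the factorizations in the sequential homotopy method~\cite{PoBo21} by preconditioned Krylov solvers. Their eigenvalue bounds assume semidefinite diagonal blocks, which a nonconvex problem need not supply. Their implementation takes a failure to converge in 200 iterations as a sign of possible indefiniteness. This suggests the question answered here: does a preconditioner that makes $\cA$ easy to invert also make its inertia easy to find?

The loss of the inertia is a long-recognized obstacle to iterative linear algebra in nonconvex optimization. One response is to test curvature along computed steps~\cite{BCN10,ChZa16}, which gives first-order convergence but does not certify second-order conditions. Another is to estimate the inertia from an incomplete factorization~\cite{SWW08}. Negative curvature can be detected with null-space bases, projections, or constraint preconditioners~\cite{GHN01,Mo11,SmRo26}. The curvature test within {\scshape minres}~\cite{LiRo22} concerns the whole matrix, which in our case is indefinite even at a minimizer. Closest to our work, Forsgren, Gill, and Griffin~\cite{FGG07} apply conjugate gradients ({\scshape cg}) to a doubly augmented matrix that is positive definite exactly when the inertia is correct. That matrix contains $C^{-1}$, and its ill-conditioning is treated by constraint preconditioners. To our knowledge, no earlier method determines the inertia at the cost of a solve from the preconditioners~\eqref{eq:P} that are standard for PDE problems~\cite{BGL05}.

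We give such a method. Let $n-\nu$ be the number of positive eigenvalues of $\cA$. Suppose that the eigenvalues of $\cP^{-1}\cA$ lie in $[-b,b]$, and that only $\ell$ of them lie in $(-a,a)$. We show that, with high probability, $\nu$ can be computed exactly with
\[
O\bigl((1+\nu+\ell)\,b/a\bigr)\ \text{operations, up to one logarithmic factor.}
\]
No inverse of $C$, null-space basis, or projection is used. For $\ell=0$ we show that the product $(1+\nu)b/a$ is necessary, and that a logarithm is necessary as well. We also show that fast convergence of {\scshape minres} does not by itself make the inertia accessible.

Several ingredients are due to others. Our auxiliary matrix applies the augmentation of~\cite{BrPa88,GoGr03,FGG07,DGSW10} to a shift of $\cA$ by the preconditioner. Randomly started Krylov iterations as definiteness tests appear in~\cite{KuWo92,ROW20}. Our first lower bound uses the reduction and the moment-matching strategy of~\cite{CDLLN24}, and the other two adapt the conditioning argument of~\cite{BHSW20}. Lower bounds for eigenvector computation and for linear systems are proved in~\cite{SAR18} and~\cite{DEM26,Sh26}.

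Section~\ref{sec:shm} explains why the sequential homotopy method needs the inertia. Section~\ref{sec:upper} develops the algorithms, and Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:dsp} treats double saddle-point systems.

\section{Inertia in the sequential homotopy method}\label{sec:shm}

Let $\mu_1\le\dots\le\mu_N$ be the eigenvalues of $\cP^{-1}\cA$, and let $E=(0,\eye_m)^T$. Because $E^T\cA E\preceq0$, we always have $\mu_m\le0$. For $a>0$ we set
\[
\nu=\#\{j\ge1\mid\mu_{m+j}\le0\},\qquad \nu(a)=\#\{j\ge1\mid\mu_{m+j}<a\}.
\]
The \emph{index} $\nu$ does not depend on $\cP$. A nonsingular $\cA$ has inertia $(n-\nu,m+\nu,0)$. We write $\norm{z}_M^2=z^TMz$.

We use two classical facts~\cite{HoJo13}. First, if $D\succ0$, then
\begin{equation}\label{eq:hay}
\begin{pmatrix}F&B^T\\B&-D\end{pmatrix}\quad\text{is congruent to}\quad\Dg(F+B^TD^{-1}B,\,-D).
\end{equation}
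Second, after a symmetric update of $\cA$ of rank at most $s$, the $j$th eigenvalue lies in $[\mu_{j-s},\mu_{j+s}]$ (interlacing). By~\eqref{eq:hay}, for $C\succ0$ the index counts the nonpositive eigenvalues of $H+G^TC^{-1}G$. For $C=0$ and $G$ of full row rank, it counts those of $H$ on $\ker G$~\cite{Go85}.

The method of~\cite{PePo21} minimizes $\phi(x)$ subject to $c(x)=0$ and bounds. It takes backward Euler steps of length $1/\lambda$ on a projected gradient/antigradient flow of an augmented Lagrangian with penalty $\rho$. After elimination of the active variables, its Newton matrices have the form~\eqref{eq:A} with
\begin{equation}\label{eq:shm}
H=\lambda\tilde M_X+\tilde H,\qquad G=\tilde G,\qquad C=\frac{\lambda}{1+\rho\lambda}M_Y.
\end{equation}
Here $M_X$ and $M_Y$ are inner product matrices, $\tilde H$ is a Hessian of the Lagrangian, and tildes denote restriction to the inactive variables.

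The flow is designed to escape from critical points that are not minimizers, but long backward Euler steps lose this property. Take $\phi(x)=-2x_1^2$ for $|x_1|\le1$ and $c(x)=x_2$, with no bounds and Euclidean inner products. Run~\cite[Alg.~1]{PePo21} with exact solves from any point with $|x_1|\le1$. The subproblems are linear, so every step is accepted and $\lambda$ decreases from its initial value $1$. Each step multiplies $x_1$ by $\lambda/(\lambda-4)\in[-\frac13,0)$ and contracts $(x_2,y)$. The iterates therefore approach a strict local \emph{maximizer}, while {\scshape minres} never needs more than three iterations. All the Newton matrices have $\nu=1$.

\section{Preconditioned iterative methods for the inertia}\label{sec:upper}

The inertia is correct if and only if $\mu_{m+1}>0$. This eigenvalue lies in the interior of the spectrum and is identified only by its position. We first move it to the edge.

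\subsection{Removing the dual eigenvalues}

For later use, we allow a general preconditioner in this step.

\begin{theorem}\label{thm:spec}
Let $\cP$ and $Q$ be symmetric positive definite with $Q\preceq E^T\cP E\preceq\omega Q$. Let $a>0$, and let $|\mu_j|\le b$ for all $j$. Define
\begin{equation}\label{eq:N}
\cN=\cA+a^{-1}(\cA-a\cP)EQ^{-1}E^T(\cA-a\cP).
\end{equation}
Then the eigenvalues $\theta_1\le\dots\le\theta_N$ of $\cP^{-1}\cN$ satisfy:
\begin{enumerate}
\item[(i)] $\theta_j\le\mu_{m+j}$ for $j=1,\dots,n$;
\item[(ii)] exactly $\nu(a)$ of them are smaller than $a$;
\item[(iii)] $\theta_N\le\omega(a+b)^2/a$.
\end{enumerate}
\end{theorem}

\begin{proof}
The update in~\eqref{eq:N} has rank at most $m$, so (i) follows from interlacing. Next write
\[
\cA-a\cP=\begin{pmatrix}F&B^T\\B&-D\end{pmatrix},\qquad D=C+aE^T\cP E\succeq aQ,
\]
and let $S=F+B^TD^{-1}B$. Since $(aQ)^{-1}\succeq D^{-1}$,
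\[
\cN-a\cP\succeq\begin{pmatrix}F&B^T\\B&-D\end{pmatrix}+\begin{pmatrix}B^T\\-D\end{pmatrix}D^{-1}\begin{pmatrix}B&-D\end{pmatrix}=\begin{pmatrix}S&0\\0&0\end{pmatrix}.
\]
The matrix $\cA-a\cP$ has $m+\nu(a)$ negative eigenvalues, so $S$ has $\nu(a)$ by~\eqref{eq:hay}. Hence at most $\nu(a)$ of the $\theta_j$ are below $a$. By (i), at least $\nu(a)$ are.

Finally, $EQ^{-1}E^T\preceq\omega E(E^T\cP E)^{-1}E^T\preceq\omega\cP^{-1}$. Thus $\theta_N$ is at most the maximum of $\mu+\omega(\mu-a)^2/a$ over $[-b,b]$. This convex function is at most $\omega(a+b)^2/a$ at both endpoints.
\end{proof}

In the rest of this section $\cP$ has the form~\eqref{eq:P}, $Q=P_Y$, $\omega=1$, and $\kappa=b/a$. Expanding~\eqref{eq:N} gives, for $z=(x,y)$,
\begin{equation}\label{eq:form}
z^T\cN z=x^THx+y^TCy+a\norm{y}_{P_Y}^2+a^{-1}\norm{Gx-Cy}_{P_Y^{-1}}^2 .
\end{equation}
For $C=0$, the first diagonal block of $\cN$ is the familiar augmented Hessian. By Thm.~\ref{thm:spec}, wrong inertia always makes $\cN$ fail to be positive definite. If instead $\mu_{m+1}\ge a$, then $\cN$ is positive definite and $\cP^{-1}\cN$ has condition number at most $(\kappa+1)^2$.

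\subsection{A conjugate gradient test}

Alg.~\ref{alg:test} is preconditioned {\scshape cg} for $\cN$. It maintains $\hat p=\cP p$ by a recurrence, so that $\cP$ itself is never applied. The right-hand side $g$ is a centered Gaussian vector whose covariance $\Sigma$ satisfies one of the following:
\begin{enumerate}
\item[(C1)] $\Sigma\succeq\cP$;
\item[(C2)] $\Sigma=\Dg(\Sigma_X,0)$, and the $(m+1)$st eigenvalue of $\cP^{-1}(\cA+a\Sigma)$ is at least $a$.
\end{enumerate}
We put $d=\tr(\cP^{-1}\Sigma)=\mathbb{E}\norm{g}_{\cP^{-1}}^2$. A sufficiently large multiple of the identity satisfies (C1). A crude choice suffices, because $d$ enters the cost only through $\log d$. Condition (C2) allows $d$ to be independent of $N$.

\begin{algorithm}[ht]
\caption{Inertia test}\label{alg:test}
\DontPrintSemicolon
\KwData{margin $a>0$, failure probability $\delta$, vector $g$, iteration limit $k_{\max}$}
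Set $r=\hat p=g$, $p=\cP^{-1}g$, $\gamma=r^Tp$\;
\For{$k=0,1,\dots$}{
\lIf{$\gamma\le\delta^2$}{\Return accept}
\lIf{$k=k_{\max}$}{\Return reject}
Set $w=a^{-1}P_Y^{-1}(Gp_x-Cp_y)$\;
Set $s=\bigl(Hp_x+G^Tw,\ Cp_y-Cw+a\hat p_y\bigr)$, which equals $\cN p$\;
\lIf{$p^Ts\le0$}{\Return reject}
Set $r=r-(\gamma/p^Ts)\,s$, $z=\cP^{-1}r$, $\gamma^+=r^Tz$\;
Set $p=z+(\gamma^+/\gamma)p$, $\hat p=r+(\gamma^+/\gamma)\hat p$, $\gamma=\gamma^+$\;
}
\end{algorithm}

\begin{theorem}\label{thm:test}
Let \emph{(C1)} or \emph{(C2)} hold, and let $0<\delta<1$.
\begin{enumerate}
\item[(i)] If the inertia is not correct, then Alg.~\ref{alg:test} accepts with probability at most $\delta$, whatever the values of $a$ and $k_{\max}$.
\item[(ii)] If $\mu_{m+1}\ge a$ and $|\mu_j|\le\kappa a$ for all $j$, then it accepts whenever
\begin{equation}\label{eq:kmax}
k_{\max}\ge\frac{\kappa+1}{2}\,\ln\frac{2(\kappa+1)\norm{g}_{\cP^{-1}}}{\delta}.
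\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
(i) We have $\theta_1\le\mu_{m+1}\le0$. Let $\cN v=\theta_1\cP v$ with $\norm{v}_\cP=1$. We claim that $v^T\Sigma v\ge1$, which is clear under (C1). Under (C2), replacing $\cA$ by $\cA+a\Sigma$ replaces $\cN$ by $\cN+a\Sigma$, because $\Sigma E=0$. Thm.~\ref{thm:spec}(ii) then gives $\theta_1+av^T\Sigma v\ge a$, and the claim follows. Hence $|v^Tg|\le\delta$ has probability at most $\delta$.

Choose the sign of $v$ so that $v^Tg\ge0$. As $v^Ts=\theta_1v^T\hat p$, a completed iteration performs
\[
v^Tr\leftarrow v^Tr-(\gamma/p^Ts)\,\theta_1v^T\hat p,\qquad v^T\hat p\leftarrow v^Tr+(\gamma^+/\gamma)\,v^T\hat p,
\]
with $p^Ts>0$. By induction, both quantities remain at least $v^Tg$. Therefore $\sqrt\gamma=\norm{r}_{\cP^{-1}}\ge v^Tr\ge v^Tg$, and acceptance implies $|v^Tg|\le\delta$.

(ii) By Thm.~\ref{thm:spec}, the spectrum of $\cP^{-1}\cN$ lies in $[a,a(\kappa+1)^2]$. Thus $p^Ts>0$ throughout, and the standard estimate for {\scshape cg}~\cite{Gr97} gives $\norm{r}_{\cP^{-1}}\le2(\kappa+1)e^{-2k/(\kappa+1)}\norm{g}_{\cP^{-1}}$ after $k$ iterations.
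\end{proof}

\begin{Rem}
For eigenvalues of modulus in $[a,b]$, the classical bound for {\scshape minres} is about $\kappa\ln(2/\epsilon)$ iterations for a residual reduction by $\epsilon$~\cite{Gr97}. The leading factor in~\eqref{eq:kmax} is about half as large. An iteration of Alg.~\ref{alg:test} costs one product with $C$ and one application of $P_Y^{-1}$ more than an iteration of {\scshape minres}. Under~\eqref{eq:kmax}, a rejection proves that the inertia is wrong or that an eigenvalue lies in $(0,a)$.
\end{Rem}

\subsection{Computing the index}

We now count, and we allow eigenvalues close to zero. We assume (C1), so that $d\ge N$. Any known upper bound may be used in place of $d$. The tool is a form of Chebyshev subspace iteration.

\begin{lemma}\label{lem:count}
Let $\cT$ be symmetric, and let $0<\eta\le\alpha\le\Lambda/2$ be given. Assume that $\cP^{-1}\cT$ has no eigenvalue in $(-\eta,0)$ or above $\Lambda$, and has an unknown number $J$ of eigenvalues below $\alpha$. Then
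\[
O\Bigl((1+J)\sqrt{\Lambda/\alpha}\,\log\frac{\Lambda d}{\eta\delta}\Bigr)
\]
products with $\cT\cP^{-1}$ and $\cP^{-1}$ suffice to find, with probability at least $1-\delta$, a subspace of maximal dimension on which $\cT$ is negative definite.
\end{lemma}

\begin{proof}
We store $\cP z$ with each vector $z$, and describe the algorithm in a $\cP$-orthonormal eigenbasis, ordered by increasing eigenvalue. In this basis $\cP=\eye$, $\cT$ is diagonal, and a sample $\cP^{-1}g$ is Gaussian with covariance at least $\eye$ and of trace $d$.

Let $\Xi$ consist of $j\le N$ independent samples, and let $\Xi_1$ be its top $j\times j$ block. The distance of a column of $\Xi_1$ from the span of the others is below $\delta/(4j)$ with probability at most $\delta/(4j)$. These distances are the reciprocal row norms of $\Xi_1^{-1}$. Also, $\norm{\Xi}_F^2>4jd/\delta$ has probability at most $\delta/4$. Hence, with probability at least $1-\delta/2$,
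\begin{equation}\label{eq:range}
\Xi\,\Xi_1^{-1}=\begin{pmatrix}\eye_j\\\Upsilon\end{pmatrix},\qquad\norm{\Upsilon}\le L:=8(d/\delta)^3 .
\end{equation}
Put $\Gamma=2L\sqrt{\Lambda/\eta}$. For $t\in\{\alpha,\alpha/2\}$, let $\pi_t$ be a Chebyshev polynomial with $|\pi_t|\le1$ on $[t,\Lambda]$ and $\pi_t\ge\Gamma$ on $(-\infty,t-\alpha/2]$. Degree $O(\sqrt{\Lambda/\alpha}\log\Gamma)$ suffices.

In a first pass, apply $\pi_\alpha(\cT)$ to one sample after another and collect the results in $Z$. Stop when $Z^T(\cT-\alpha\eye)Z$ is no longer negative definite, and let $\hat J+1$ be the number of samples used. Clearly $\hat J\le J$. Let $j$ be the number of eigenvalues that are at most $\alpha/2$, and apply~\eqref{eq:range} to the first $j$ samples. For $z=\pi_\alpha(\cT)(u,\Upsilon u)$ with $u\ne0$,
\[
z^T(\cT-\alpha\eye)z\le\bigl(-\tfrac\alpha2\Gamma^2+\Lambda L^2\bigr)\norm{u}^2<0,
\]
since eigenvalues in $(\alpha/2,\alpha)$ contribute nonpositive terms. Thus $\hat J\ge j$.

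In a second pass, apply $\pi_{\alpha/2}(\cT)$ to $\hat J$ new samples, and call the result $Z$. Use~\eqref{eq:range} for these samples. All eigenvalues after the first $\hat J$ exceed $\alpha/2$. If $u\ne0$ is supported on the coordinates of the negative eigenvalues, then $z=\pi_{\alpha/2}(\cT)(u,\Upsilon u)$ satisfies
\[
z^T\cT z\le(-\eta\Gamma^2+\Lambda L^2)\norm{u}^2<0.
\]
So $Z^T\cT Z$ has at least as many negative eigenvalues as $\cT$, and it cannot have more. Its eigenvectors give the subspace.
\end{proof}

\begin{theorem}\label{thm:count}
Let $0<\epsilon\le a\le b$ be given. Assume that the eigenvalues of $\cP^{-1}\cA$ lie in $[-b,0]\cup[\epsilon,b]$, and that an unknown number $\ell$ of them lie in $(-a,a)$. Then a randomized algorithm returns $\nu$, with probability at least $1-\delta$, after
\[
O\Bigl((1+\nu+\ell)\,\frac ba\,\log\frac{2bd}{\epsilon\delta}\Bigr)\quad\text{operations.}
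\]
\end{theorem}

\begin{proof}
Draw $\tau$ uniformly from $[a/4,a/2]$, and let $s=\delta a/(12d)$. With probability at least $1-\delta/3$, no eigenvalue lies in $(\tau-s,\tau)$. We assume this, and define
\begin{align*}
\cT_1&=\cA-\tau\cP+\tfrac2\tau(\cA-\tau\cP)EP_Y^{-1}E^T(\cA-\tau\cP),\\
\cT_2&=\tfrac1a\,\cA\cP^{-1}(\cA-\tau\cP).
\end{align*}
A product with $\cT_i\cP^{-1}$ costs $O(1)$ operations, since $\cP EP_Y^{-1}=E$. We check that Lemma~\ref{lem:count} applies to both matrices with
\[
\eta=\min(\epsilon,s)/8,\qquad\alpha=a/12,\qquad\Lambda=18b^2/a.
\]

The matrix $\cT_1+\tau\cP$ is~\eqref{eq:N} with margin $\tau$ and $Q=P_Y/2$. By Thm.~\ref{thm:spec}, $\cP^{-1}\cT_1$ has exactly $\nu(\tau)$ negative eigenvalues, all at most $-s$, and no eigenvalue above $\Lambda$. Let $\cN'$ be~\eqref{eq:N} with margin $2\tau$ and $Q=P_Y$. For $z=(x,y)$ and $e=E^T(\cA-\tau\cP)z$, Young's inequality gives
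\[
\norm{e-\tau P_Yy}_{P_Y^{-1}}^2\le4\norm{e}_{P_Y^{-1}}^2+\tfrac43\tau^2\norm{z}_\cP^2 .
\]
Dividing by $2\tau$ and adding $z^T(\cA-2\tau\cP)z$, we obtain $\cN'-2\tau\cP\preceq\cT_1-\frac\tau3\cP$. By Thm.~\ref{thm:spec}(ii), at most $\nu(2\tau)\le\nu+\ell$ eigenvalues of $\cP^{-1}\cT_1$ lie below $\tau/3\ge\alpha$.

The eigenvalues of $\cP^{-1}\cT_2$ are $\mu_j(\mu_j-\tau)/a\le\Lambda$. They are negative exactly when $0<\mu_j<\tau$, and then they are at most $-\eta$. They are at least $a/2$ when $|\mu_j|\ge a$, so at most $\ell$ lie below $\alpha$.

Two applications of Lemma~\ref{lem:count}, each with failure probability $\delta/3$, now give both terms in $\nu=\nu(\tau)-\#\{j\mid0<\mu_j<\tau\}$.
\end{proof}

\begin{Rem}
Feasible directions of negative curvature are also available. Suppose that no eigenvalue lies in $(-a,a)$. Lemma~\ref{lem:count}, with $\eta=\alpha=a$, gives a $\nu$-dimensional space on which $\cN$ is negative definite. For $z=(x,y)\ne0$ in this space, put $e=Gx-Cy$ and $w=z-\cA^{-1}Ee$. Then $Gw_x=Cw_y$. From $\cA^{-1}\preceq a^{-1}\cP^{-1}$ and~\eqref{eq:form},
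\[
w_x^THw_x+w_y^TCw_y=w^T\cA w=z^T\cA z-2y^Te+e^TE^T\cA^{-1}Ee\le z^T\cN z<0 .
\]
Hence $\nu$ further solves yield a maximal subspace of such directions.
\end{Rem}

\section{Lower bounds}\label{sec:lower}

Randomness is necessary. With $G=0$ and $C=\eye$, a deterministic algorithm that makes fewer than $n$ products cannot distinguish $H=\eye$ from $H=\eye-2vv^T$, for a unit vector $v$ orthogonal to its queries. From now on, an algorithm may be randomized and adaptive, and may compute freely between products. It must be correct with probability at least $2/3$ on every matrix in the stated class. Unless stated otherwise, $\cP=\eye$.

Our first two bounds use the matrices
\begin{equation}\label{eq:hard}
\cA=\begin{pmatrix}-t\eye&G\\G&-t\eye\end{pmatrix},\qquad G=G^T\in\mathbb{R}^{n\times n},\quad t\in\{0,1\},
\end{equation}
where the nonzero eigenvalues of $G$ have modulus in $[1+t,\kappa-t]$ and $\kappa>3$. The spectrum of $\cA$ then lies in $[-\kappa,-t]\cup[1,\kappa]$, and $\nu=\dim\ker G$. For $t=1$, $\cA$ has condition number at most $\kappa$. A product with $\cA$ amounts to two products with $G$.

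\subsection{The cost of the test}

We use the following reduction from~\cite{CDLLN24}.

\begin{lemma}\label{lem:lift}
Let $G=U^TDU$, with $D$ diagonal and $U$ Haar orthogonal of order $n>k^2$. Let $z_1,\dots,z_k$ be independent standard Gaussian vectors, independent of $U$. For every deterministic algorithm making $k$ adaptive products with $G$, there is a procedure, not depending on $D$, that turns $(G^jz_i)_{1\le i\le k,\,0\le j\le k}$ into a sample of the algorithm's queries and answers.
\end{lemma}

\begin{theorem}\label{thm:lowtest}
Let an algorithm decide whether $\nu=0$ on the class~\eqref{eq:hard}, for fixed $t$, with $k\ge1$ products with $G$. Then
\[
18(k+1)^3q^{2k}\ge n,\qquad q=\frac{\kappa+1}{\kappa-1-2t}.
\]
\end{theorem}

\begin{proof}
We may assume $n\ge4(k+1)(k+4)$, as the claim is otherwise immediate. Let $s_0,\dots,s_k$ be the extreme points of the Chebyshev polynomial of degree $k$ on $[(1+t)^2,(\kappa-t)^2]$, with Lagrange polynomials $L_i$. The values $L_i(0)$ alternate in sign, so interpolating that polynomial gives $\sum_i|L_i(0)|=(q^k+q^{-k})/2$. Give each of the $2k+2$ nodes $\xi=\pm\sqrt{s_i}$ the weight $c_\xi=L_i(0)/2$. Then
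\begin{equation}\label{eq:mom}
\sum_\xi c_\xi\,\xi^j=0^j\quad(0\le j\le2k),\qquad\sum_\xi|c_\xi|\le q^k .
\end{equation}
Distribute $n-1$ eigenvalues as evenly as possible among the nodes. Each multiplicity $M$ then satisfies $M-k-3\ge n/(4(k+1))$. Place the last eigenvalue either at a fixed node $\xi_0$, so that $\nu=0$, or at zero, so that $\nu=1$. Take Haar eigenvectors.

By Lemma~\ref{lem:lift}, the two laws of $(G^jz_i)$ must have total variation distance at least $1/3$. Both are rotation invariant, so the same holds for the laws of the Gram matrices. These are determined by $Z^TG^jZ$, $0\le j\le2k$, where $Z=(z_1,\dots,z_k)$. By~\eqref{eq:mom},
\[
Z^TG^jZ=\sum_\xi\xi^j\,(W_\xi+e_\xi\,uu^T).
\]
Here the $W_\xi$ are independent $k\times k$ Wishart matrices whose degrees of freedom are the multiplicities, and $u$ is an independent standard Gaussian vector. In the first case $e_\xi$ is the indicator of $\xi_0$, and in the second $e_\xi=c_\xi$.

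It remains to bound the effect of translating a Wishart matrix $W$ with $M\ge k+4$ degrees of freedom by $\Delta=c\,uu^T$, for fixed $u$. Its density $f\propto\det(W)^{(M-k-1)/2}e^{-\tr W/2}$, extended by zero, is continuously differentiable. The total variation distance is therefore at most
\[
\frac12\int|\partial_\Delta f|=\frac{|c|}4\,\mathbb{E}\bigl|(M-k-1)\,u^TW^{-1}u-\norm u^2\bigr|\le\frac{|c|\,\norm u^2}{\sqrt{8(M-k-3)}}.
\]
For the last step, $X=\norm u^2/u^TW^{-1}u$ is chi-squared with $M-k+1$ degrees of freedom~\cite{Mu82}, so $(M-k-1)/X$ has mean $1$ and variance $2/(M-k-3)$. Summing over the nodes and using $\mathbb{E}\norm u^2=k$ gives
\[
\frac13\le k\,(q^k+1)\sqrt{\frac{k+1}{2n}},
\]
which implies the claim.
\end{proof}

\begin{Rem}
For $t=1$, $\kappa\ge4$, and $n\ge\kappa^4$, we obtain $k=\Omega(\kappa\log n)$. With Thm.~\ref{thm:test}, the test therefore has complexity $\Theta(\kappa\log n)$ in this range. For $t=0$, fixed $\kappa$, and $n\to\infty$, we obtain $k\ge(1-o(1))\frac{\kappa-1}4\ln n$. With $\Sigma=\eye$, Alg.~\ref{alg:test} uses $(1+o(1))\frac{\kappa+1}2\ln n$ products with $G$ or $G^T$, which is about twice as many.
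\end{Rem}

\subsection{The cost of the index}

The remaining bounds rest on one lemma.

\begin{lemma}\label{lem:rank}
Let $\Pi$ be a uniformly random orthogonal projector on $\mathbb{R}^p$ whose rank is $r$ or $r+1$ with equal probability. Let $w=\min(r,p-r-2)\ge1$. Then an algorithm making $k\le w/9$ products with $\Pi$ identifies the rank with probability less than $0.64$.
\end{lemma}

\begin{proof}
Fix the random choices of the algorithm. The first $j$ queries and answers span an invariant subspace $V_j$ on which $\Pi$ is known. We may thus assume that the next query $v$ is a unit vector in $V_j^\perp$. Inductively, $V_j$ almost surely has dimension $2j$, and $\Pi$ has rank $j$ on it. The conditional law of $\Pi$ is invariant under orthogonal maps that fix $V_j$ pointwise, so $\Pi$ is a uniform projector on $V_j^\perp$. Therefore
\[
\Pi v=\beta v+\sqrt{\beta(1-\beta)}\,v',
\]
where $v'$ is a uniform unit vector orthogonal to $V_j$ and $v$, independent of $\beta$. Put $\sigma=(r-j)/2$ and $\tau=(p-r-j)/2$. The law of $\beta$ is $\mathrm{Beta}(\sigma,\tau)$ for rank $r$, and $\mathrm{Beta}(\sigma+\frac12,\tau-\frac12)$ for rank $r+1$.

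Under the first law, the likelihood ratio of this step has second moment
\[
\frac{B(\sigma,\tau)\,B(\sigma+1,\tau-1)}{B(\sigma+\frac12,\tau-\frac12)^2}=\psi(\sigma)\psi(\tau-1),\qquad\psi(x)=\frac{\Gamma(x)\Gamma(x+1)}{\Gamma(x+\frac12)^2}.
\]
Log-convexity gives $\psi\ge1$. Also $\psi(x)\psi(x+\frac12)=1+\frac1{2x}$, so $\psi(x)\le1+\frac1{2x}$. The likelihood ratio of all $k$ steps thus has second moment at most $e^{2k/(w-k)}\le e^{1/4}$. The total variation distance is at most $\frac12(e^{1/4}-1)^{1/2}<0.27$, and the success probability is below $(1+0.27)/2$.
\end{proof}

\begin{theorem}\label{thm:lowcount}
There is a constant $c>0$ with the following property. Let $\nu\ge0$, $\kappa\ge1/c$, and $n\ge(1+\nu)\kappa$. Then distinguishing index $\nu$ from index $\nu+1$ on the class~\eqref{eq:hard} with $t=1$ requires at least $c(1+\nu)\kappa$ products.
\end{theorem}

\begin{proof}
Let $h\ge2(\nu+2)$, and let $\nu'$ be uniform in $\{\nu,\nu+1\}$. Partition a Haar orthogonal matrix $O$ of order $2h$ into blocks $O_{ij}$, with $h+\nu'$ and $h-\nu'$ rows and with $h$ columns each. Put
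\[
\Pi=O^T\Dg(\eye_{h+\nu'},0)\,O,\qquad F=\Pi-\Dg(0,\eye_h).
\]
Multiplying out gives $F^2=\Dg(O_{11}^TO_{11},\,O_{22}^TO_{22})$. The matrices $O_{11}^TO_{11}$ and $O_{22}O_{22}^T$ have the same smallest eigenvalue $s^2=1-\norm{O_{21}}^2$. If $s>0$, then $\dim\ker F=\nu'$, and the other eigenvalues of $F$ have modulus in $[s,1]$.

The first $h$ columns of $O$ are distributed as $Y(Y^TY)^{-1/2}$, for a standard Gaussian $2h\times h$ matrix $Y$. Hence $s\ge\sigma_{\min}(Y_1)/\norm Y$, where $Y_1$ consists of the first $h+\nu'$ rows. By~\cite[Thm.~1.1]{RuVe09}, there are constants $C_1,c_1>0$ such that, for all $\epsilon>0$,
\[
\Pr\bigl[\sigma_{\min}(Y_1)\le\epsilon(\sqrt{h+\nu'}-\sqrt{h-1})\bigr]\le(C_1\epsilon)^{\nu'+1}+e^{-c_1h}.
\]
Moreover, $\norm Y\le3\sqrt h$ with probability tending to one~\cite{DaSz01}. So there is $c_0\in(0,1]$ such that $s\ge c_0(1+\nu)/h$ with probability at least $0.98$, once $h$ exceeds an absolute constant.

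Take $h=\lfloor c_0(1+\nu)(\kappa-1)/2\rfloor$, which meets both requirements on $h$ when $\kappa$ is large. Let $G=\Dg((\kappa-1)F,\,2\eye_{n-2h})$. With probability at least $0.98$, this gives a member of~\eqref{eq:hard} with index $\nu'$. A correct algorithm then identifies the rank of $\Pi$ with probability at least $0.98\cdot\frac23>0.64$. By Lemma~\ref{lem:rank}, it makes more than $(h-\nu-2)/9\ge h/18$ products with $G$.
\end{proof}

\subsection{Preconditioners without block structure}

One might hope that any good preconditioner, or any fast solver, reveals the inertia. This is false.

\begin{theorem}\label{thm:nostruct}
Let $n=m\ge3$. There is $\epsilon>0$ such that deciding whether $\nu=0$, for matrices~\eqref{eq:A} with spectrum $\{-1,\epsilon\}$, requires more than $(m-2)/9$ products. This holds even if each product may be with an arbitrary function of $\cA$.
\end{theorem}

\begin{proof}
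Let $\Pi$ be a uniform projector on $\mathbb{R}^{2m}$ of rank $m$ or $m+1$, and let $\cA=\epsilon(\eye-\Pi)-\Pi$. Almost surely $E^T\Pi E\succ0$. For small $\epsilon$, we thus have $C=(1+\epsilon)E^T\Pi E-\epsilon\eye\succeq0$ with probability at least $0.98$. The index is then $\operatorname{rank}\Pi-m$. A product with any function of $\cA$ costs one product with $\Pi$, so Lemma~\ref{lem:rank} applies as before.
\end{proof}

The permitted products include those with $\cA^{-1}$, and with $\cP^{\pm1}$ for the positive definite preconditioner $\cP=|\cA|$, for which $\cP^{-1}\cA$ has eigenvalues $\pm1$. With or without this preconditioner, {\scshape minres} terminates in two iterations on these matrices.

\section{Application to double saddle-point systems}\label{sec:dsp}

For the optimal control problems of~\cite{PePo21}, a permutation brings~\eqref{eq:shm} into the form
\[
\cA=\begin{pmatrix}A_1&B_1^T&0\\B_1&-A_2&B_2^T\\0&B_2&A_3+R\end{pmatrix},\qquad A_1\succ0,\quad A_2,A_3\succeq0,
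\]
with the dual variables in the middle. The symmetric matrix $R$ contains the second derivatives of the state equation and may be indefinite. Let
\[
S_1=A_2+B_1A_1^{-1}B_1^T,\qquad S_2=A_3+B_2S_1^{-1}B_2^T,\qquad\cP_D=\Dg(A_1,S_1,S_2),
\]
and assume $S_1,S_2\succ0$. For $R=0$, the eigenvalues of $\cP_D^{-1}\cA$ lie in $[-1.62,-0.61]\cup[0.44,1.81]$; see~\cite[Thm.~4.3]{PePo21} and~\cite{BrGr23}. We use this to treat general $R$ and inexact blocks.

\begin{theorem}\label{thm:dsp}
Let $\cP$ be block-diagonal with $c_1\cP_D\preceq\cP\preceq c_2\cP_D$, where $c_1>0$. Let the eigenvalues of $S_2^{-1}R$ have modulus at most $\beta$, and let $s$ of them have modulus above $1/5$. Then one may take $b=(2+\beta)/c_1$, and:
\begin{enumerate}
\item[(i)] if $S_2+R\succeq\sigma S_2$ with $0<\sigma\le1$, then Thm.~\ref{thm:test}(ii) applies with $a=\sigma/(4c_2)$;
\item[(ii)] in all cases, Thm.~\ref{thm:count} applies with $a=1/(5c_2)$ and $\nu+\ell\le3s$.
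\end{enumerate}
\end{theorem}

\begin{proof}
The value of $b$ follows from the quoted bounds and the triangle inequality. For $z=(x_1,x_2,x_3)$ and $w=x_1+A_1^{-1}B_1^Tx_2$, we have
\begin{equation}\label{eq:ldu}
z^T\cA z=\norm w_{A_1}^2-\norm{x_2-S_1^{-1}B_2^Tx_3}_{S_1}^2+x_3^T(S_2+R)x_3 .
\end{equation}

(i) On the $n$-dimensional subspace $x_2=S_1^{-1}B_2^Tx_3$, we have $\norm{A_1^{-1}B_1^Tx_2}_{A_1}\le\norm{x_2}_{S_1}\le\norm{x_3}_{S_2}$. Consequently,
\[
\norm z_{\cP_D}^2\le2\norm w_{A_1}^2+4\norm{x_3}_{S_2}^2\le(4/\sigma)\,z^T\cA z.
\]
The Courant--Fischer theorem gives $\mu_{m+1}\ge\sigma/(4c_2)$.

(ii) Write $R=R_1+R_2$ with $\operatorname{rank}R_1=s$ and $\pm R_2\preceq S_2/5$. By~\eqref{eq:ldu}, the inertia is correct for $R=0$. With $R_2$ in place of $R$, the quoted bounds therefore give $\mu_m\le-a$ and $\mu_{m+1}\ge a$. After adding $R_1$, interlacing gives $\nu\le s$ and $\ell\le2s$.
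\end{proof}

The exact index thus costs $O((1+s)(1+\beta)c_2/c_1)$ operations up to a logarithm, and the distance of $\cA$ from singularity enters only that logarithm.

\begin{Rem}
Let $M$ and $K$ be conforming mass and stiffness matrices for the Dirichlet Laplacian, and suppose $\pm R\preceq\beta_0M$ and $S_2\succeq c_3K$. Then $s$ is at most twice the number of Dirichlet eigenvalues below $5\beta_0/c_3$, on every mesh. In case (i), the covariance $\Sigma=\Dg(0,0,\beta_0M/a)$ satisfies (C2), by (i) applied to $R+\beta_0M\succeq0$. If the last block of $\cP$ dominates a fixed multiple of $KM^{-1}K$, then $d$ is at most a multiple of the sum of the inverse squares of the Dirichlet eigenvalues. This sum is finite in up to three space dimensions, so the logarithm in~\eqref{eq:kmax} is then also bounded in expectation independently of the mesh.
\end{Rem}

\begin{Rem}
The test extends to the symmetrized block-triangular preconditioner of~\cite{PePo24}, built from approximations $\hat A_1,\hat S_1,\hat S_2\succ0$. For this preconditioner,
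\[
\cP Ey=\bigl(B_1^Ty,\ \hat S_1y+B_1\hat A_1^{-1}B_1^Ty,\ -B_2y\bigr).
\]
Thm.~\ref{thm:spec} therefore applies with $Q=\hat S_1$ and $\omega=1+\lambda_{\max}(\hat S_1^{-1}B_1\hat A_1^{-1}B_1^T)$. The formula also shows that $\cN p$ can be formed from $p$ and $\cP p$ using only inverses of the approximations. The proof of Thm.~\ref{thm:test} is unchanged, with $\sqrt\omega(\kappa+1)$ in place of $\kappa+1$.
\end{Rem}

We return to the sequential homotopy method. Run Alg.~\ref{alg:test} before each semismooth Newton step of~\cite[Alg.~1]{PePo21}, with fresh samples and with failure probabilities that sum to $\delta$. Treat a rejection as a failed step. By Thm.~\ref{thm:test}(i), with probability at least $1-\delta$ every accepted step satisfies
\[
\lambda\tilde M_X+\tilde H+(\rho+1/\lambda)\,\tilde G^TM_Y^{-1}\tilde G\succ0 .
\]
The method stops only when $\lambda\le\lambda_{\mathrm{term}}$. If it stops, then $\tilde H+\lambda_{\mathrm{term}}\tilde M_X$ is therefore positive definite on $\ker\tilde G$ at the last reference point. This approximate second-order condition holds however poor the preconditioner is. In particular, it excludes termination at the maximizer of Section~\ref{sec:shm} when $\lambda_{\mathrm{term}}\le4$.

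\section{Conclusion}

A block-diagonal preconditioner that makes a saddle-point matrix well conditioned also reveals its inertia. Testing the inertia costs as much as one {\scshape minres} solve in the worst case. Each direction of negative curvature costs about one more, and no algorithm can do substantially better. A good preconditioner without block structure, or even an exact solver, need not help.

A logarithmic gap remains between Thms.~\ref{thm:count} and~\ref{thm:lowcount} for large $\nu$. We have not analyzed rounding errors or carried out numerical experiments. For the safeguarded homotopy method, we have proved a guarantee at termination, but not global convergence.

\end{document}
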